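# Scheduled momentum in large-batch training: Polyak suffices for easy tasks, Nesterov wins on hard ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) found the optimal data-scaling exponents of Polyak and Nesterov momentum in one-pass power-law kernel regression with constant hyperparameters, and left schedules open. We determine the optimal risk, up to constant factors, over **all** deterministic schedules with bounded learning rates and momentum factors in $[0,1]$. With $D$ samples, batch size $B\asymp D^b$ and $N=D/B$ steps, it is
$$D^{-\frac{sq}{sq+1}}+N^{-2s}+(NW)^{-s},$$
where $s$ and $q$ are the source and capacity exponents. Here $W=B\log D$ for Polyak and $W=B^q\log D$ for Nesterov. If the look-ahead distance is also scheduled, $W=BN^{1-1/q}(\log D)^{1/q}$.

The resulting phase diagram differs from the constant-parameter one. Nesterov has a better exponent than Polyak exactly when $s<1-1/q$ and $0<b<1/2$. The logarithms are sharp, and Polyak and Nesterov gain them only by leaving the stable region. The main ingredient is a lower bound on noise growth that requires no monotonicity or regularity of the schedule.

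## 1 Introduction

In one-pass training, a larger batch leaves fewer steps. Wang et al. (2026) quantified how momentum changes this tradeoff in power-law kernel (PLK) regression. For $B=D^{b+o(1)}$, their main theorem gives the risk $D^{-r+o(1)}$ of the best constant learning rate and momentum factor:
$$
\begin{aligned}
r^{\rm const}_{\rm polyak}&=\min\Big\{\frac{s}{s+1},\ 2s(1-b)\Big\},\\
r^{\rm const}_{\rm nesterov}&=\min\Big\{\max\Big\{\frac{s}{s+1},\frac{s(1+(q-1)b)}{sq+1}\Big\},\ 2s(1-b)\Big\}.
\end{aligned}\tag{1}
$$
Both exponents stay below the minimax exponent $r_*=sq/(sq+1)$. Constant hyperparameters leave a noise floor, and Nesterov's advantage in (1) comes from lowering that floor. Learning-rate decay also lowers it, which raises a question.

> **Question:** What is the best risk of each momentum method over all schedules, and does Nesterov's advantage survive?

The difficult part is the lower bound. A schedule may oscillate, restart, or be unstable for a while and then recover, so the characteristic roots at a fixed step do not determine its behavior.

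**Our contributions.**

- **Risk stability.** We find the largest effective learning rate that any schedule can reach and still finish with bounded risk (Section 4).
- **A scaling law for staged momentum.** We give an explicit schedule whose last iterate has the optimal signal–noise tradeoff, up to an explicit factor for time spent in the unstable region (Section 5).
- **Data scaling and batch-size phase diagram.** We obtain the optimal risk up to constants for every $s>0$, $q>1$ and $b\in[0,1)$ (Section 6). Each exponent in (1) improves strictly unless it already equals $2s(1-b)$, in which case no admissible schedule improves it.

**Remark 1.1 (The role of look-ahead).** With decay, both methods reach the same variance. What separates them is how fast they can learn flat directions before multiplicative noise takes over. Polyak is fast enough on easy tasks. On hard tasks this speed limits the risk, and look-ahead raises it.

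## 2 Related work

**Theory of momentum.** The closest work is Wang et al. (2026), whose model and general second-order iteration we use. Kidambi et al. (2018) showed that the classical momentum methods can fail to accelerate stochastic least squares. Morwani et al. (2026) bound contraction rates as a function of batch size. These results concern constant hyperparameters. Pan et al. (2024) prove upper bounds for heavy ball with step decay.

**Scaling-law theory.** Functional scaling laws were introduced by Li et al. (2025). Optimal schedules are studied by Li et al. (2026) and Bordelon and Mori (2026). The split into easy tasks ($s\ge1-1/q$) and hard tasks ($s<1-1/q$) is known from the SGD literature. The exponent $r_*$ is classical (Caponnetto and De Vito, 2007).

**Accelerated SGD.** A tunable look-ahead gives methods of the type studied by Jain et al. (2018) and Liu et al. (2025). Ferbach et al. (2025) found the acceleration factor $2-1/q$ in noiseless random features. At $B=1$, Wan and Fang (2026) prove the upper bound $D^{-r_*}+D^{-s(2-1/q)}$. For nonincreasing step sizes, they also prove a worst-case lower bound whose second term is smaller by a factor $(\log D)^{2s/q}$.

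In our setting, Theorem 6.1 improves that second term by a factor $(\log D)^{s/q}$ and shows the result is sharp. It needs no monotonicity and covers every batch exponent. Longer memory (Yarotsky, 2025) and preconditioning (Wan and Fang, 2026) can accelerate further and lie outside the classes studied here.

**Techniques.** Our upper bound combines stagewise decay (Ge et al., 2019), restarts between stages (Aybat et al., 2019), and the renewal view of multiplicative noise used by Wang et al. (2026). The lower bound uses Wronskian and non-oscillation arguments familiar from Sturm–Liouville theory. To our knowledge, the resulting growth estimate (Proposition B.2) is new.

## 3 Preliminaries

**Notation.** Fix $b\in[0,1)$ and let $D=NB$ with $B\asymp D^b$. Write $L=\log D$. All statements are for sufficiently large $D$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $s,q,\sigma,b$, on $\bar\eta$ below, and on the constants in the assumptions. They never depend on $D$ or on the schedule.

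### 3.1 Power-law kernel regression

A sample consists of independent features $\phi_j\sim\mathcal N(0,\lambda_j)$, $j\ge1$, and a label $y=\sum_j\theta_j^*\phi_j+\epsilon$. The noise $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of the features, and $\sigma>0$ is fixed. The excess risk is $\mathcal E(\theta)=\frac12\sum_j\lambda_j(\theta_j-\theta_j^*)^2$.

**Assumption 3.1 (Source and capacity conditions).** The $\lambda_j$ are nonincreasing, and for some $q>1$ and $s>0$,
$$\lambda_j\asymp j^{-q},\qquad \lambda_j(\theta_j^*)^2\asymp j^{-1-sq}.$$

### 3.2 Optimization methods

Let $g_k$ be the gradient of $\frac12(\langle\phi,\theta\rangle-y)^2$ averaged over $B$ fresh samples. Starting from $\theta_0=v_0=0$, for $0\le k<N$ set
$$
\theta_k^{\rm la}=\theta_k+\gamma_k\beta_kv_k,\qquad v_{k+1}=\beta_kv_k-\eta_kg_k(\theta_k^{\rm la}),\qquad\theta_{k+1}=\theta_k+v_{k+1}.\tag{2}
$$
**Polyak** has $\gamma_k\equiv0$, and **Nesterov** has $\gamma_k\equiv1$. In **free look-ahead**, $\gamma_k$ is a third schedule. SGD has $\beta_k\equiv0$.

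**Definition 3.2 (Admissible schedule).** Fix any constant $\bar\eta>0$. An admissible schedule consists of deterministic sequences with
$$\eta_k,\gamma_k\ge0,\qquad\beta_k\in[0,1],\qquad(1+\gamma_k)\eta_k\le\bar\eta,$$
and an output $\bar\theta=\sum_{k=0}^Np_k\theta_k$, where $p$ is a deterministic probability vector with $p_N\ge D^{-2}$.

A schedule may depend on the spectrum, the target, $\sigma$, $B$ and $D$. The outputs include the last iterate and all tail averages. For $\bar\eta\ge4/\lambda_1$, the class contains every stable constant choice of Wang et al. (2026).

### 3.3 Effective learning rate

Define
$$w_k=\beta_kw_{k-1}+\eta_k,\qquad w_{-1}=0.$$
This is the speed of learning in very flat directions. For constant hyperparameters, $w_k$ tends to $\eta/(1-\beta)$. In all cases $w_k\le\bar\eta N$.

## 4 Risk stability and critical effective learning rates

Over a finite horizon, a schedule only needs to control its final risk.

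**Definition 4.1.** The critical effective learning rate $w^{\rm crit}_{\mathcal A}$ of a method $\mathcal A$ is the supremum of $\max_kw_k$ over its admissible schedules with $\mathbb E\,\mathcal E(\bar\theta)\le1$.

Put
$$W_{\rm polyak}=BL,\qquad W_{\rm nesterov}=B^qL,\qquad W_{\rm free}=BN^{1-1/q}L^{1/q}.\tag{3}$$

> **Theorem 4.2 (Critical effective learning rate).** For each of the three methods,
> $$w^{\rm crit}_{\mathcal A}\asymp\min\{N,W_{\mathcal A}\}.$$

The upper bound is proved in Appendix B and the lower bound in Appendix D.2.

**Why no schedule escapes.** The proof follows the determinant of the second-moment matrix of position and velocity in each direction. A deterministic step multiplies this determinant by a known factor, and noise can only increase it.

A schedule can make the position variance small at one step, which weakens the multiplicative noise there. The determinant then forces a large variance at other steps nearby. Summing over directions $j\asymp J$, the log-determinant gains order $J\lambda_J/B$ per unit of learning rate, up to a saturation level. Nesterov's damping removes only order $\lambda_J$. Noise therefore wins once $J$ is a large multiple of $B$, which explains the scale $B^q$.

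## 5 A scaling law for staged momentum

Fix $\kappa=q+2q/(q-1)$ and a large constant $K$. Given a look-ahead $\gamma\ge0$ and a target time $T\ge1/\lambda_1$, let
$$t_\ell=2^{-\kappa\ell}T,\qquad n_\ell=\lfloor2^{-\ell-1}N\rfloor,\qquad\eta^{(\ell)}=K^2t_\ell/n_\ell^2\qquad(0\le\ell\le\ell_*),$$
where $\ell_*$ is the last index with $\lambda_1t_\ell\ge1$.

Stage $\ell$ runs $n_\ell$ steps with learning rate $\eta^{(\ell)}$ and look-ahead $\gamma$. Its momentum factor is $0$ at the first step and $1-K/n_\ell$ afterwards. Steps left over after the last stage have $\eta_k=\beta_k=0$.

> **Theorem 5.1 (Staged momentum).** Let $V_\gamma=B(1+\gamma B)^{q-1}$. There are constants $K,c_0,C$ such that, for $0\le\gamma\le N^{1/q}$ and $1/\lambda_1\le T\le c_0N^2/(1+\gamma)$, the staged schedule is admissible and
> $$\mathbb E\,\mathcal E(\theta_N)\lesssim T^{-s}+\exp\Big(\frac{CT}{NV_\gamma}\Big)\frac{T^{1/q}}{D}.$$

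The proof is in Appendix C. The first stage learns the directions with $\lambda_jT\ge1$, and later stages remove the noise it leaves in sharp directions. The exponential factor is the cost of instability. When the variance is polynomially smaller than the bias, we can afford to let this factor be a small power of $D$.

## 6 Optimal data scaling across batch-size regimes

Let $\mathcal E^*_{\mathcal A}$ be the infimum of $\mathbb E\,\mathcal E(\bar\theta)$ over the admissible schedules of $\mathcal A$.

> **Theorem 6.1 (Optimal risk over all schedules).** For every problem satisfying Assumption 3.1, every $b\in[0,1)$ and each of the three methods,
> $$\mathcal E^*_{\mathcal A}\asymp D^{-\frac{sq}{sq+1}}+N^{-2s}+(NW_{\mathcal A})^{-s},$$
> with $W_{\mathcal A}$ as in (3). The last iterate of a staged schedule attains this order.

The proof is in Appendix D. The optimal exponent is the minimum of $r_*$ and the entry in the following table.

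| Batch exponent | Polyak | Nesterov | Free look-ahead |
|---|---|---|---|
| $0\le b\le\frac1{q+1}$ | $s$ | $s(1+(q-1)b)$ | $s\big(1+(1-b)(1-\frac1q)\big)$ |
| $\frac1{q+1}\le b\le\frac12$ | $s$ | $2s(1-b)$ | $2s(1-b)$ |
| $\frac12\le b<1$ | $2s(1-b)$ | $2s(1-b)$ | $2s(1-b)$ |

**Easy tasks.** If $s\ge1-1/q$, the three methods have the same order of risk at every batch size. They attain the minimax rate exactly when $b\le1-\frac{q}{2(sq+1)}$. Nesterov's advantage in (1) disappears.

**Hard tasks.** If $s<1-1/q$, Nesterov has a strictly better exponent than Polyak exactly when $0<b<1/2$. Polyak never attains $r_*$. Nesterov attains it at some batch size if and only if $s\ge\frac12(1-1/q)$.

For the main example of Wang et al., $(s,q)=(0.3,4)$, scheduling raises the best Polyak exponent from $0.231$ to $0.3$. It raises the best Nesterov exponent from $0.324$ to $0.48$.

**The benefit of instability.** The constant-parameter stability condition of Wang et al. requires $\eta\lesssim B^\rho(1-\beta)$, with $\rho=1$ for Polyak and $\rho=q$ for Nesterov.

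**Corollary 6.2.** If an admissible schedule satisfies $\eta_k\le UB^\rho(1-\beta_k)$ for all $k$, where $U\ge1$, then its risk is $\gtrsim(UNB^\rho)^{-s}$. Every admissible SGD schedule has risk $\gtrsim N^{-s}$.

When the third term of Theorem 6.1 dominates, an order-optimal schedule must therefore exceed the stability boundary by a factor of order $\log D$. On hard tasks at $B=1$, Polyak attains $(D\log D)^{-s}$ and so beats every admissible SGD schedule by an unbounded factor.

## 7 Conclusion and discussion

Theorem 6.1 determines the batch-size phase diagram of Polyak and Nesterov momentum over all admissible schedules, including the logarithmic factors. Two questions lie beyond it.

- **Larger classes.** Our lower bounds do not cover learning rates that grow with $D$, momentum factors outside $[0,1]$, or schedules chosen from the samples.
- **Tuning.** The staged schedule uses the horizon and the problem parameters. We have not studied adaptation to them, or tested the schedule experimentally.

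---

# Appendix

## A Technical preliminaries

### A.1 Coordinate recursion and noise

Let $x_{j,k}$, $v_{j,k}$ and $z_{j,k}=x_{j,k}+\gamma_k\beta_kv_{j,k}$ be the $j$th coordinates of $\theta_k-\theta^*$, $v_k$ and $\theta_k^{\rm la}-\theta^*$. The $j$th coordinate of the stochastic gradient is $\lambda_jz_{j,k}+\xi_{j,k}$. Here $\xi_{j,k}$ has mean zero given the history $\mathcal F_k$ before batch $k$. With $\alpha_{j,k}=\beta_k(1-\gamma_k\eta_k\lambda_j)$, iteration (2) becomes
$$v_{j,k+1}=\alpha_{j,k}v_{j,k}-\eta_k\lambda_jx_{j,k}-\eta_k\xi_{j,k},\qquad x_{j,k+1}=x_{j,k}+v_{j,k+1}.\tag{4}$$
A *noise-free solution* solves (4) with $\xi=0$. We drop the index $j$ when it is fixed.

Write
$$X_{j,k}=\mathbb Ex_{j,k}^2,\qquad Z_{j,k}=\mathbb Ez_{j,k}^2,\qquad R_k=\sigma^2+\sum_j\lambda_jZ_{j,k}.$$
Isserlis' formula gives $B\,\mathbb E\xi_{j,k}^2=\lambda_jR_k+\lambda_j^2Z_{j,k}$, so
$$\lambda_jR_k/B\le\mathbb E\xi_{j,k}^2\le2\lambda_jR_k/B.\tag{5}$$
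Every $R_k$ is finite by induction. Noises at different steps are orthogonal in $L^2$.

### A.2 Power-law spectral sums

Splitting each sum at $j\asymp t^{1/q}$ gives, for $t>0$ and fixed $p>s$,
$$\sum_j\min\{1,\lambda_jt\}\lesssim t^{1/q},\qquad\sum_j\lambda_j(\theta_j^*)^2\min\{1,(\lambda_jt)^{-p}\}\lesssim t^{-s}.\tag{6}$$
Similarly, for $t\ge1$,
$$\sum_{j:\,\lambda_jt\le1}\lambda_j(\theta_j^*)^2\gtrsim t^{-s}.\tag{7}$$

### A.3 Flat directions

**Lemma A.1.** Fix an admissible schedule and a direction with eigenvalue $\lambda\le1/\bar\eta$.

(a) If $\lambda\sum_{k<N}w_k\le1/2$, the noise-free solution with $x_0=1$, $v_0=0$ satisfies $x_k\ge1/2$ for all $k\le N$.

(b) If $i<k\le N$ and $\lambda N\sum_{i<l<k}\eta_l\le1/2$, the coefficient of $-\eta_i\xi_i$ in $x_r$ is at least $1/2$ for $i<r\le k$.

*Proof.* Here $0\le\alpha_u\le\beta_u$. For $l<r$, put $F(r,l)=\sum_{m=l}^{r-1}\prod_{u=l+1}^m\alpha_u$. This lies in $[1,N]$ and is nondecreasing in $r$.

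In (a),
$$x_k=1-\lambda\sum_{l<k}\eta_lF(k,l)x_l,\qquad\sum_{l<k}\eta_lF(k,l)\le\sum_{m<k}w_m.$$
Induction gives $x_k\in[1/2,1]$.

In (b), the coefficient is the noise-free solution with $x_{i+1}=v_{i+1}=1$. It satisfies $x_r=F(r,i)-\lambda\sum_{i<l<r}\eta_lF(r,l)x_l$. Induction gives $F(r,i)/2\le x_r\le F(r,i)$. ∎

## B Risk stability analysis

This appendix proves the upper bound in Theorem 4.2. Fix an admissible schedule with $\mathbb E\,\mathcal E(\bar\theta)\le1$. Enlarging $\bar\eta$ only enlarges the class, so assume $\bar\eta\ge1$.

For a set $I$ of steps, call $\eta(I)=\sum_{k\in I}\eta_k$ its *mass*, and put $\Lambda(I)=\sum_{k\in I}\gamma_k\eta_k$. A *window* is an interval of steps with $\sum_{k\in I}(1-\beta_k)\le1/16$. We bound the mass of every window and then deduce the bound on $w_k$.

### B.1 The second-moment determinant

For random variables $f,g$, write ${\rm Gr}(f,g)=\mathbb Ef^2\,\mathbb Eg^2-(\mathbb Efg)^2$. This is unchanged when a multiple of one argument is added to the other. Let $\Delta_{j,k}={\rm Gr}(x_{j,k},v_{j,k})$.

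**Lemma B.1.** For all $j$ and $k<N$,
$$\Delta_{j,k+1}=\alpha_{j,k}^2\Delta_{j,k}+\eta_k^2X_{j,k}\,\mathbb E\xi_{j,k}^2.\tag{8}$$
Moreover, $\Delta_{j,k}\le D^C$ for all $j$ and $k\le N$.

*Proof.* By (4), $\Delta_{k+1}={\rm Gr}(x_k,v_{k+1})={\rm Gr}(x_k,\alpha_kv_k-\eta_k\xi_k)$. Since $\xi_k$ is orthogonal to $x_k$ and $v_k$, this gives (8).

Let $Y=\sum_{i<N}\eta_i^2R_i$. Take the first $j$ with $\lambda_j\le1/(2\bar\eta N^2)$, so that $\lambda_j\asymp N^{-2}$. Lemma A.1(b) and (5) give
$$1\ge\mathbb E\,\mathcal E(\bar\theta)\ge\frac{p_N^2\lambda_j^2}{8B}\,Y.$$
Hence $Y\le D^C$.

Now let $j$ be arbitrary. Its gradient coordinate at step $i$ has second moment at most $3\lambda_jR_i$. Since $\beta_i\le1$, Cauchy–Schwarz gives
$$\mathbb Ev_{j,k}^2\le3\lambda_jNY,\qquad X_{j,k}\le2(\theta_j^*)^2+6\lambda_jN^3Y.$$
The product of these bounds is at most $D^C$, because $\lambda_j(\theta_j^*)^2\lesssim1$. ∎

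### B.2 Growth on a window

Fix a window $I$ and an integer $J\le D^2$ such that $\lambda:=\lambda_J\le1/(36\bar\eta)$. Call $m\ge\bar\eta$ a *mass bound* if every subinterval of $I$ of diameter at most $1/(\lambda m)$ has mass at most $m$. The number
$$m_0=2\sqrt{\bar\eta/\lambda}$$
is always a mass bound, since $\bar\eta(1+1/(\lambda m_0))\le m_0$.

**Proposition B.2.** There is a constant $C_0$, independent of $I$, $J$ and $m$, such that every mass bound $m$ satisfies
$$\eta(I)\,\min\Big\{\frac1m,\frac{J\lambda}B\Big\}\le C_0\big(L+\lambda\Lambda(I)\big).\tag{9}$$

*Proof.* Throughout, $j$ ranges over $J+1,\dots,2J$, so $c\lambda\le\lambda_j\le\lambda$.

**Step 1: the total growth is small.** Suppose $I$ has fewer than two steps with learning rate at least $N^{-2}$. Then $\eta(I)\le2m$ and (9) is immediate.

Otherwise let $i<k$ be the first two such steps. Lemma A.1(b) and (5) give $X_{j,k}\ge\eta_i^2\lambda_j\sigma^2/(4B)$. By (8), $\Delta_{j,k+1}\ge D^{-C}$. Let $I'$ be the part of $I$ after step $k$, so that $\eta(I')\ge\eta(I)-3m$.

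On $I'$, all $\alpha_{j,l}$ and $\Delta_{j,l}$ are positive. Define
$$\chi_l=\frac1J\sum_j\log\frac{\Delta_{j,l+1}}{\alpha_{j,l}^2\Delta_{j,l}}\ge0.$$
We have $-\log\alpha_{j,l}\le2(1-\beta_l)+2\lambda\gamma_l\eta_l$. Telescoping and Lemma B.1 therefore give
$$\sum_{l\in I'}\chi_l\lesssim L+\lambda\Lambda(I).\tag{10}$$

**Step 2: cells.** Partition $I'$ from left to right. A cell that starts at $a$ ends at the first $e$ with
$$\lambda\sum_{l=a}^e\eta_l(l-a)>\frac1{16}.$$
This yields complete cells $I_1,\dots,I_M$, of masses $S_1,\dots,S_M$, and possibly a final incomplete cell. By Markov's inequality, every cell $[a,e]$ satisfies
$$\eta(\{l:a+r<l<e\})\le\frac1{16\lambda r}\qquad(r>0).\tag{11}$$
Taking $r=1/(\lambda m)$ shows that every cell has mass at most $m+m/16+\bar\eta\le3m$. The same bound with $m_0$ gives $\lambda S_n\le1$.

Call $n<M$ *regular* if $S_{n+1}\le2S_n$. The other indices $n<M$ carry at most half of $\sum_nS_n$. Also $S_M\le3m$ and $\sum_nS_n\ge\eta(I)-6m$. Thus
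$$\sum_{n\text{ regular}}S_n\ge\tfrac12\eta(I)-6m.\tag{12}$$

Fix a regular $n$. Write $S=S_n$, $I_n=[a,e]$, $U=I_n\cup I_{n+1}$ and $\Gamma=\sum_{l\in U}\chi_l$. Note that $\eta(U)\le3S$. Steps 3–5 prove
$$\Gamma+\lambda\Lambda(U)\gtrsim\min\{1,J\lambda S/B\}.\tag{13}$$
For this we may assume $\Gamma\le1$ and $\lambda\Lambda(U)\le10^{-3}$.

**Step 3: many separated pairs of steps.** Put $g=1/(96\lambda S)$. Let $P$ be the set of $i\in I_n$ such that $\gamma_i\le g/4$ and either $i-a\le1/(\lambda S)$ or $i=e$. By (11) and Markov's inequality,
$$\eta(I_n\setminus P)\le S/16+4\Lambda(U)/g\le S/2.$$
Moreover $|P|\le2+1/(\lambda S)\le3/(\lambda S)$. Hence
$$\sum_{i\in P}\eta_i^2\ge\lambda S^3/12.\tag{14}$$

For $i\in P$, let $k(i)$ be the first index with $\lambda\sum_{l=i}^{k(i)}\eta_l(l-i)>1/16$. It lies in $U$, because $I_{n+1}$ is complete. Let $Q_i=\{k:i+g<k\le k(i)\}$.

The terms with $l\le i+g$ contribute at most $3\lambda Sg=1/32$. So $\sum_{k\in Q_i}\eta_k(k-i)\ge1/(32\lambda)$. The sum of $t^{-2}$ over integers $t>g$ is at most $2/g$. Cauchy–Schwarz now gives
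$$\sum_{k\in Q_i}\eta_k^2(k-i)^4\gtrsim\frac g{\lambda^2}\asymp\frac1{\lambda^3S}.\tag{15}$$

**Step 4: the variance cannot be small at both steps of a pair.** Fix $j$, $i\in P$ and $k\in Q_i$. Consider a noise-free solution with $v_i=1$ and $x_i\in[-\gamma_i,0]$. We claim that $v_r\in[1/2,2]$ for $i\le r\le k$.

If the claim holds before $r$, then $|x_l|\le\gamma_i+2(l-i)$ for $i\le l<r$. Using $r-1<k(i)$, we get from (4)
$$
\begin{aligned}
|v_r-1|&\le\sum_{l=i}^{r-1}\Big[2(1-\beta_l)+2\lambda\gamma_l\eta_l+\lambda\eta_l\gamma_i+2\lambda\eta_l(l-i)\Big]\\
&\le\frac18+\frac2{1000}+\frac1{128}+\frac18<\frac12.
\end{aligned}
$$
This proves the claim. Since $k-i>g\ge4\gamma_i$, the solution satisfies
$$z_k\ge x_k\ge(k-i)/2-\gamma_i\ge(k-i)/4.$$

For the stochastic iterates, write
$$\mathbb E[x_k\mid\mathcal F_i]=A_1x_i+A_2v_i,\qquad\mathbb E[z_k\mid\mathcal F_i]=A_3z_i+A_4v_i$$
with deterministic coefficients. The coefficient $A_2$ is the value of $x_k$ for the noise-free solution with $(x_i,v_i)=(0,1)$. The coefficient $A_4$ is the value of $z_k$ for the one with $(x_i,v_i)=(-\gamma_i\beta_i,1)$. Both are at least $(k-i)/4$.

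Now $X_iX_k\ge{\rm Gr}(x_i,\mathbb E[x_k\mid\mathcal F_i])=A_2^2\Delta_i$, and likewise $Z_iZ_k\ge A_4^2\Delta_i$. By (8), $\Delta_i\ge(1-\frac1{16}-10^{-3})^2\Delta_a\ge\Delta_a/2$. Therefore the geometric means
$$\Psi_l=\prod_j\Big(\frac{X_{j,l}Z_{j,l}}{\Delta_{j,a}}\Big)^{1/J}$$
satisfy $\Psi_i\Psi_k\ge2^{-10}(k-i)^4$. Together with (14) and (15), this gives
$$\Big(\sum_{l\in U}\eta_l^2\Psi_l\Big)^2\ge\sum_{i\in P}\sum_{k\in Q_i}\eta_i^2\eta_k^2\Psi_i\Psi_k\gtrsim\frac{S^2}{\lambda^2}.\tag{16}$$

**Step 5: growth across the two cells.** Let
$$\rho_j=\prod_{l\in U}\frac{\Delta_{j,l+1}}{\alpha_{j,l}^2\Delta_{j,l}},$$
so that $\Gamma=J^{-1}\sum_j\log\rho_j$. Unrolling (8), with (5) and $\alpha_{j,l}\le1$, gives
$$\rho_j-1\ge\frac{\lambda_j}{B\Delta_{j,a}}\sum_{l\in U}\eta_l^2R_lX_{j,l}.$$
We use $\log\rho_j\ge(\rho_j-1)/\rho_j$ and $R_l\gtrsim\lambda\sum_jZ_{j,l}$, and then the arithmetic–geometric mean inequality twice:
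$$
\Gamma\gtrsim\frac{J\lambda^2}B\sum_{l\in U}\eta_l^2\Big(\frac1J\sum_jZ_{j,l}\Big)\Big(\frac1J\sum_j\frac{X_{j,l}}{\rho_j\Delta_{j,a}}\Big)\ge\frac{J\lambda^2}Be^{-\Gamma}\sum_{l\in U}\eta_l^2\Psi_l.
$$
By (16) and $\Gamma\le1$, we get $\Gamma\gtrsim J\lambda S/B$. This proves (13).

**Step 6: summation.** Since $S_n\le3m$, the right side of (13) is $\gtrsim S_n\min\{1/m,J\lambda/B\}$. Each step lies in at most two of the sets $U$. Sum over regular $n$ and use (10) and (12):
$$\big(\tfrac12\eta(I)-6m\big)\min\{1/m,J\lambda/B\}\lesssim L+\lambda\Lambda(I).$$
The term $6m$ contributes at most $6$, so (9) follows. ∎

### B.3 Polyak and Nesterov

Use $m=m_0$ in (9).

For Polyak, $\Lambda(I)=0$. Taking $J$ to be a sufficiently large constant gives $\eta(I)\lesssim BL$.

For Nesterov, $\Lambda(I)=\eta(I)$. Take $J=AB$, where the integer constant $A$ is so large that $\bar\eta\lambda\le1/36$ and
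$$\min\{1/m_0,J\lambda/B\}=\lambda\min\{(4\bar\eta\lambda)^{-1/2},A\}\ge2C_0\lambda.$$
Then (9) gives $\eta(I)\le L/\lambda\lesssim B^qL$.

### B.4 Free look-ahead

Let $M(n)$ be the largest mass of a window of diameter at most $n$. Put $\vartheta=1-1/q$, fix an integer $u>1/\vartheta$, and let $r=N^{1/u}$. Since $b<1$, $r$ grows faster than every power of $L$.

For $r\le n\le N$, take $J=\lceil(n/L)^{1/q}\rceil$, so that $\lambda\asymp L/n$. For any window $I$ of diameter at most $n$, the number
$$m=M(n/r)+\frac r{\lambda n}+\bar\eta$$
is a mass bound. Indeed $1/(\lambda m)\le n/r$, and subintervals of windows are windows. Admissibility also gives $\lambda\Lambda(I)\le\lambda\bar\eta(n+1)\lesssim L$. Thus (9) yields
$$M(n)\lesssim Lm+\frac{LB}{J\lambda}\lesssim L\,M(n/r)+r+Bn^\vartheta L^{1/q}.$$
Iterate $u$ times from $n=N$, and use $M(1)\le2\bar\eta$:
$$M(N)\lesssim L^ur+W_{\rm free}\sum_{i<u}(L/r^\vartheta)^i\lesssim W_{\rm free}.$$

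### B.5 Completion of the proof

We have shown that every window has mass $\lesssim W_{\mathcal A}$. Fix $k$, and for $i\le k$ put $u_i=\sum_{i<l\le k}(1-\beta_l)$. Then
$$w_k=\sum_{i\le k}\eta_i\prod_{i<l\le k}\beta_l\le\sum_{i\le k}\eta_ie^{-u_i}.$$
For each integer $n\ge0$, the set $\{i:n/16\le u_i<(n+1)/16\}$ is an interval. Removing its first step leaves a window. Hence
$$w_k\lesssim(\bar\eta+W_{\mathcal A})\sum_{n\ge0}e^{-n/16}\lesssim W_{\mathcal A}.$$
Together with $w_k\le\bar\eta N$, this proves the upper bound in Theorem 4.2. ∎

## C Scaling law for staged momentum (Proof of Theorem 5.1)

### C.1 Responses within a stage

**Lemma C.1.** Let $\mu,\delta\in(0,1/8]$, $\gamma\ge0$ and $\gamma\mu\le1/8$. Put
$$\beta=1-\delta,\qquad d=\delta+\beta\gamma\mu,\qquad\alpha=1-d,\qquad\nu=\tfrac12\min\{d,\mu/d\}.$$
Let $h$ and $G$ solve $f_{k+1}=(1+\alpha-\mu)f_k-\alpha f_{k-1}$, with $h_{-1}=h_0=1$ and $G_{-1}=0$, $G_0=1$. Write $\tilde f_k=f_k+\gamma\beta(f_k-f_{k-1})$. For an absolute constant $C$,
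$$h_k^2\le\min\{1+\mu,Ce^{-\nu k}\},\qquad\tilde h_k^2\le C,\qquad|G_k|\le k+1.\tag{17}$$
Moreover, for $\omega\in[0,1]$,
$$\mu^2\sum_{k\ge0}e^{-\omega k}G_k^2\le\frac{C\mu}{d+\omega},\qquad\mu^2\sum_{k\ge0}e^{-\omega k}\tilde G_k^2\le\frac{C\mu}{d+\omega}+C\gamma\mu.\tag{18}$$

*Proof.* The characteristic roots are $r_i=1-u_i$, where $u_1+u_2=d+\mu$ and $u_1u_2=\mu$. Order them so that $|u_1|\le|u_2|$. Then $|u_1|\le\sqrt\mu$ and $|u_1|\le2\mu/(d+\mu)$. In particular, $\gamma\beta|u_1|\le2$.

If the roots are not real, both have modulus $\sqrt\alpha$. If they are real, then $0<r_2\le r_1$ and $d+\mu\ge2\sqrt\mu$, so $d\ge\mu$ and $u_1\ge\mu/(2d)$. In either case $|r_i|\le e^{-\nu}$ and $|r_2|^2\le\alpha$.

Since $G_k=\sum_{i=0}^kr_1^ir_2^{k-i}$,
$$|G_k|\le e^{-\nu k}\min\{k+1,\ 2/|r_1-r_2|\}.$$
If $(d+\mu)^2\notin[2\mu,8\mu]$, then $|r_1-r_2|^2=|(d+\mu)^2-4\mu|\gtrsim d^2+\mu$. Otherwise $d\asymp\nu\asymp\sqrt\mu$. Both cases give
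$$G_k^2\lesssim\frac{e^{-\nu k}}{d^2+\mu}.\tag{19}$$
As $(d^2+\mu)(\nu+\omega)\ge\mu(d/2+\omega)$, summation proves the first bound in (18).

Next,
$$G_k-G_{k-1}=r_2^k-u_1G_{k-1}.$$
Thus $\tilde G_k^2\lesssim G_k^2+G_{k-1}^2+\gamma^2\beta^2\alpha^k$. Since $\gamma^2\beta^2\mu^2/d\le\gamma\mu$, the second bound in (18) follows.

Comparing initial values gives
$$h_k=G_k-\alpha G_{k-1}=r_2^k+(d-u_1)G_{k-1},\qquad h_k-h_{k-1}=-\mu G_{k-1}.$$
By (19) and $\gamma\beta\mu\le d$, these imply $h_k^2\lesssim e^{-\nu k}$ and $\tilde h_k^2\lesssim1$.

Finally, let $E_k=\frac{1+\alpha}2(h_k-h_{k-1})^2+\mu h_kh_{k-1}$. The recursion gives $E_{k+1}-E_k=-\frac d2(h_{k+1}-h_{k-1})^2$. Completing the square yields $\mu(1-\mu/2)h_k^2\le E_k\le E_0=\mu$. Hence $h_k^2\le1+\mu$. ∎

### C.2 Choice of constants

Set $p=s+2$. Choose $K\ge1$ so that $Ce^{-K/4}\le2^{-\kappa p}$, with $C$ from (17). Take $c_0\le1/\lambda_1$. Then $2^{\kappa\ell_*}\le N^2$, so $n_\ell\ge\lfloor N^{1-2/\kappa}/2\rfloor$. Since $1-2/\kappa>1/q$, for large $N$ we have
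$$n_\ell\ge8K(1+\gamma).$$
Write $V=V_\gamma$ and $\zeta_\ell=\eta^{(\ell)}n_\ell/V$. Then
$$\eta^{(\ell)}\lesssim\frac T{N^2}2^{-(\kappa-2)\ell},\qquad\zeta_\ell\lesssim\frac T{NV}2^{-(\kappa-1)\ell}.\tag{20}$$
In particular $(1+\gamma)\eta^{(\ell)}\lesssim c_0$. For small $c_0$ the schedule is admissible, and Lemma C.1 applies in every stage and direction.

### C.3 Control of multiplicative noise

For $a\ge1$,
$$\frac1B\sum_j\frac{\lambda_j}{a/V+\gamma\lambda_j}\lesssim a^{-1/q}.\tag{21}$$
If $\gamma B\le1$, the left side is $\lesssim V/(aB)\lesssim1/a$. Otherwise (6) bounds it by $C(\gamma B)^{-1}(\gamma V/a)^{1/q}$, and $\gamma V\lesssim(\gamma B)^q$.

Consider stage $\ell$ and number its steps from zero. Write $\eta=\eta^{(\ell)}$, $n=n_\ell$, $\delta=K/n$ and $\mu_j=\eta\lambda_j$. The first step erases the incoming velocity, so
$$x_{j,k}=h_{j,k}x_{j,0}-\eta\sum_{i<k}G_{j,k-1-i}\,\xi_{j,i}\qquad(k\le n).\tag{22}$$
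For $k<n$, the same formula gives $z_{j,k}$ with $\tilde h,\tilde G$ in place of $h,G$.

Let $P_\ell$ be $\sigma^2$ plus twice the expected excess risk at the start of the stage. By (5) and (17),
$$R_k\le CP_\ell+\sum_{i<k}\mathcal K_{k-1-i}R_i,\qquad\mathcal K_\tau=\frac2B\sum_j\mu_j^2\tilde G_{j,\tau}^2.$$
Put $\omega=A\eta/V$. Equations (18) and (21) give
$$\sum_\tau e^{-\omega\tau}\mathcal K_\tau\le CA^{-1/q}+C\gamma\eta.$$
Choose the constant $A\ge1$ large, and then $c_0$ small, so that $\omega\le1$ and this sum is at most $1/2$. Induction gives
$$R_k\le2CP_\ell e^{\omega k}.\tag{23}$$

At the end of the stage, use (22), (23), the first bound of (18), and (21) with $a=A+V\delta/\eta\ge1/\zeta_\ell$. This yields
$$P_{\ell+1}\le P_\ell\big(1+\lambda_1\eta^{(\ell)}+C\zeta_\ell^{1/q}e^{A\zeta_\ell}\big)\le P_\ell\exp\big(\lambda_1\eta^{(\ell)}+A\zeta_\ell+C\zeta_\ell^{1/q}\big).$$
By (20), the exponents sum to $O(1+T/(NV))$. Hence, at every step of every stage,
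$$R_k\le\bar R:=C\exp\big(CT/(NV)\big).\tag{24}$$

### C.4 Completion of the proof

Let $H_{j,\ell}$ be the value of $h_{j,n_\ell}^2$ in stage $\ell$. If $\lambda_jt_\ell\ge1$, the rate $\nu$ of Lemma C.1 satisfies
$$n_\ell\nu\ge\tfrac14\min\{K,\ K\lambda_jt_\ell,\ n_\ell/\gamma\}\ge K/4.$$
So $H_{j,\ell}\le2^{-\kappa p}$ in this case. In every case $H_{j,\ell}\le1+\lambda_1\eta^{(\ell)}$, and these bounds have a bounded product.

If $\lambda_jt_\ell\ge1$, at least $\log_{2^\kappa}(\lambda_jt_\ell)$ stages $\ell'\ge\ell$ have $\lambda_jt_{\ell'}\ge1$. Therefore
$$\prod_{\ell'=\ell}^{\ell_*}H_{j,\ell'}\lesssim\min\{1,(\lambda_jt_\ell)^{-p}\}\qquad(0\le\ell\le\ell_*+1).\tag{25}$$
By (6) and (25) with $\ell=0$, the initial error contributes $O(T^{-s})$ to the final risk.

By (5), (24) and $|G_k|\le k+1$, the noise of stage $\ell$ adds at most
$$\frac{2\bar R}B\mu_j^2n_\ell^3\lesssim\frac{\bar R}{Bn_\ell}(\lambda_jt_\ell)^2$$
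to $\lambda_jX_j$ by the end of that stage. Later stages multiply this amount by the product in (25) with index $\ell+1$. Since $p\ge2$ and $t_{\ell+1}\asymp t_\ell$, the total noise contribution is at most a constant times
$$\sum_\ell\frac{\bar R}{Bn_\ell}\sum_j\min\{1,\lambda_jt_\ell\}\lesssim\bar R\,\frac{T^{1/q}}D\sum_\ell2^{-(\kappa/q-1)\ell}\lesssim\bar R\,\frac{T^{1/q}}D.$$
This proves Theorem 5.1. ∎

## D Optimal data scaling across batch-size regimes

Put $T_*=D^{q/(sq+1)}$ and $T_{\mathcal A}=N\min\{N,W_{\mathcal A}\}$. Theorem 6.1 states that $\mathcal E^*_{\mathcal A}\asymp T_*^{-s}+T_{\mathcal A}^{-s}$.

### D.1 Lower bounds

**Signal learning.** The mean of the iterates is a noise-free solution. Apply Lemma A.1(a) to all directions with $\lambda_j(1+\bar\eta+2\sum_kw_k)\le1$. Jensen's inequality and (7) give, for every admissible schedule,
$$\mathbb E\,\mathcal E(\bar\theta)\gtrsim\Big(1+\sum_{k<N}w_k\Big)^{-s}.\tag{26}$$
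Either the risk exceeds $1$, or Appendix B gives $\sum_kw_k\lesssim T_{\mathcal A}$. In both cases the risk is $\gtrsim T_{\mathcal A}^{-s}$.

Corollary 6.2 also follows from (26). Its first hypothesis gives $w_k\le UB^\rho$ by induction, and SGD has $w_k\le\bar\eta$.

**Statistical error.** We use Le Cam's two-point argument in each coordinate. Fix a schedule and an index $j$. Let $\mathbb P_+$ be the law of the data, and let $\mathbb P_-$ be the law after changing the sign of $\theta_j^*$.

Changing the sign of feature $j$ in every sample exchanges these laws and changes the sign of $\bar\theta_j$. Hence
$$\mathbb E_+(\bar\theta_j-\theta_j^*)^2=\mathbb E_-(\bar\theta_j+\theta_j^*)^2.$$
The sum of the two sides is at least $2(\theta_j^*)^2(1-{\rm TV}(\mathbb P_+,\mathbb P_-))$.

The Kullback–Leibler divergence between the laws is $2D\lambda_j(\theta_j^*)^2/\sigma^2$, which is at most $1/2$ for $j\ge CD^{1/(sq+1)}$. For these $j$, Pinsker's inequality gives $\mathbb E_+(\bar\theta_j-\theta_j^*)^2\ge(\theta_j^*)^2/2$. Multiplying by $\lambda_j$ and summing gives $\mathbb E\,\mathcal E(\bar\theta)\gtrsim T_*^{-s}$.

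### D.2 Matching schedules

Take $\gamma=0$ for Polyak, $\gamma=1$ for Nesterov, and $\gamma=\max\{1,(N/L)^{1/q}/B\}$ for free look-ahead. In each case $\gamma\le N^{1/q}$ and
$$\min\Big\{\frac{N^2}{1+\gamma},\ NV_\gamma L\Big\}\asymp T_{\mathcal A}.\tag{27}$$
This is immediate for Polyak and Nesterov. For free look-ahead with $\gamma>1$, both entries are $\asymp NW_{\rm free}=N^2/\gamma$. With $\gamma=1$ we have $B^qL\ge N$, and both sides are $\asymp N^2$.

For a small constant $c$ and $T=cT_{\mathcal A}$, Theorem 5.1 now gives
$$\mathbb E\,\mathcal E(\theta_N)\lesssim T^{-s}+D^{Cc}\,\frac{T^{1/q}}D=T^{-s}\Big[1+D^{Cc}(T/T_*)^{s+1/q}\Big],\tag{28}$$
where $C$ does not depend on $c$.

**Lower bound in Theorem 4.2.** All three methods have $T_{\mathcal A}\le NW_{\rm free}\le D^{2-1/q}L$, and $2-1/q<q$. So (28) tends to zero for small $c$. At the end of the first stage,
$$w_{n_0-1}\ge(1-e^{-K})\,\eta^{(0)}n_0/K\gtrsim T/N.$$
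Thus $w^{\rm crit}_{\mathcal A}\gtrsim\min\{N,W_{\mathcal A}\}$. ∎

**Upper bound in Theorem 6.1.** Let $T^0_{\mathcal A}$ be $T_{\mathcal A}$ with $L$ replaced by $1$. Since $B\asymp D^b$, we have $T^0_{\mathcal A}\asymp D^\tau$ for a fixed $\tau>0$.

If $\tau<q/(sq+1)$, then $T_{\mathcal A}/T_*$ is polynomially small. For small $c$ the bracket in (28) is bounded, and the risk is $\lesssim T_{\mathcal A}^{-s}$.

If $\tau\ge q/(sq+1)$, then $T^0_{\mathcal A}\gtrsim T_*$. Choose $\gamma$ as above with $L$ replaced by $1$. Relation (27) holds with the same replacement, so $N^2/(1+\gamma)$ and $NV_\gamma$ are both $\gtrsim T_*$. Apply Theorem 5.1 with $T=cT_*$. The exponential factor is bounded, and the risk is $\lesssim T_*^{-s}$.

Together with Appendix D.1, this proves Theorem 6.1. ∎
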